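# On the Minimax Error of Corruption-Robust Performative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative reinforcement learning (RL), deploying a policy changes the rewards and transitions that the learner faces. Pollatos, Mandal and Radanovic (2025) showed that, when an $\epsilon$ fraction of the data is corrupted, repeated retraining approaches a stable policy up to $O(\sqrt\epsilon)$ plus additive terms. They asked whether this is tight. Their bound needs coverage, and once the additive terms are counted it is no smaller than order $\epsilon^{1/5}$. We first improve their corruption term from $\sqrt\epsilon$ to $\epsilon$. For weakly performative environments, we then give a polynomial-time method with total error $O(\sqrt\epsilon)$ that needs no coverage. Finally, for small $\epsilon$, we determine the minimax error up to a universal constant, including its dependence on horizon, regularization, sensitivity and coverage. The optimal total error has order $\sqrt\epsilon$ if the adversary chooses which samples to alter, and order $\epsilon$ if it can only alter the outcomes of random samples.

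## 1 Introduction

*Performative reinforcement learning* (Mandal, Triantafyllou and Radanovic 2023) models environments that react to the deployed policy. A recommender system, for example, changes the habits of the users whose data it later trains on. The usual goal is a *stable* policy, one that is optimal in the environment it induces.

Such systems can also be fed false data. Pollatos, Mandal and Radanovic (2025), abbreviated PMR below, initiated the study of this problem. Their method adds a constant $c$ to the learned occupancy measure, and they assume that this gives every state-action pair occupancy at least $B(c)$. It also restricts the dual variables to a box of radius $h_{\max}$. With unlimited samples, and suppressing instance-dependent factors, their main result (Theorem 5) bounds the distance to the stable occupancy measure by

$$\sqrt{h_{\max}\,\epsilon/B(c)}\;+\;h_{\max}^{-1/2}\;+\;c .$$

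With two or more actions we have $B(c)\le c$, so no tuning makes this smaller than order $\epsilon^{1/5}$.

Our aim is to find the best achievable error. There are two obstacles.

- Passing from a duality gap to a distance loses a square root. Avoiding this requires a perturbation bound for a program whose feasible set moves with the transitions.
- A rarely used action must be explored to outweigh the adversary, but exploring changes the environment being measured.

**Contributions.** Write $H=1/(1-\gamma)$ and $G=H(R/\lambda+H)$, where $R$ bounds the rewards and $\lambda$ is the regularization weight.

- We prove a perturbation bound for regularized RL that involves no dimension, coverage or Hoffman constant (Theorem 1).
- Under the coverage and contraction properties used in PMR's proof, we obtain error $O(GH\epsilon/B(c)+c\sqrt{SA})$ against a stronger adversary (Theorem 2).
- We give a polynomial-time retraining method with total error $O(S^2A\sqrt{GH\epsilon})$ and no coverage assumption (Theorem 3).
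- We show that for small $\epsilon$ the minimax error is
$$\Theta\Big(\sqrt{GH\epsilon\,\min\{1,\beta_p/\xi\}}\Big),$$
where $\beta_p$ measures the sensitivity of the transitions and $\xi\ge0$ measures coverage (Theorems 4 and 5). We assume that $\beta_p$ is at most a constant, and prove that some such assumption is necessary for every $\lambda$.

## 2 Related Work

Three lines of work are relevant: *performative prediction and RL*, *corruption-robust RL*, and *robust estimation and exploration*.

**Performative Prediction and RL.** Perdomo et al. (2020) introduced performative stability and the contraction analysis of retraining. Mandal et al. (2023) brought these to RL. Later work treats gradual shifts (Rank et al. 2024), linear MDPs (Mandal and Radanovic 2025), and stable mixtures without sensitivity assumptions (Farina and Perdomo 2026; Mandal 2026). These results concern clean data. PMR is the closest work, and we know of no improvement of its guarantee. Its lower bound concerns convex-concave optimization with noisy gradients, and does not apply to the error in performative RL.

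**Corruption-Robust RL.** Zhang et al. (2021, 2022) and Ye et al. (2023) bound the suboptimality of policies learned from corrupted data in a fixed MDP. There, exploration does not bias the data. In our setting this bias is what forces a $\sqrt\epsilon$ error even under good coverage.

**Robust Estimation and Exploration.** We build on several known ideas.

- Theorem 1 refines the monotonicity argument for perturbed variational inequalities (Dafermos 1988). It treats the gradient of the objective as a reward, as in Hazan et al. (2019).
- Lemma 1 is a form of the simulation lemma (Kearns and Singh 2002).
- Theorems 4 and 5 follow the minimum-distance and two-point approach to robust estimation (Donoho and Liu 1988; Chen, Gao and Ren 2018).
- Algorithm 2 is a local form of reward-free exploration (Jin et al. 2020), with a doubling argument as in Jaksch, Ortner and Auer (2010).

## 3 Preliminaries

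This section concerns regularized RL without performativity. All proofs are in the appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and Frobenius for kernels. Inequalities, $\vee$ (maximum) and $\wedge$ (minimum) act entrywise. From here on, $O(\cdot)$ and $\Theta(\cdot)$ hide only universal constants.

### Occupancy Measures

Fix $S$ states, $A$ actions, an initial distribution $\rho$ and a discount factor $\gamma<1$. We write $z=(s,a)$ for a state-action pair and $y(s)=\sum_a y(s,a)$.

A *model* $M=(r,P)$ has rewards in $[0,R]$ and a kernel $P\ge0$ whose rows sum to at most one. Let $(Eh)(s,a)=h(s)$, and let $d(\pi,P)$ be the discounted occupancy measure of policy $\pi$ under $P$. These measures form the polytope
$$\mathcal C(P)=\{d\ge0:(E-\gamma P)^\top d=\rho\}.$$
For $y\ge0$, let $\pi^{\downarrow y}(a|s)=y(s,a)/y(s)$, taken uniform if $y(s)=0$.

We use three standard facts:

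- Each $y\in\mathcal C(P)$ equals $d(\pi^{\downarrow y},P)$.
- We have $\|y\|_1\le H$, with equality if $P$ is stochastic. Hence any two occupancy measures are within distance $\sqrt2H$.
- The measure $d(\pi,P)$ is entrywise nondecreasing in $P$.

**Lemma 1.** Let $d=d(\pi,P)$ and $e(z)=\|P(z,\cdot)-P'(z,\cdot)\|_1$. Then
$$\|d(\pi',P')-d\|_1\le H\langle d,e\rangle+H\sum_s d(s)\,\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1 .$$

### Analysis of Regularized Best Responses

For $\lambda>0$, define
$$\mathrm{BR}(M)=\arg\max_{d\in\mathcal C(P)}\ \langle r,d\rangle-\tfrac\lambda2\|d\|^2 .$$
Recall that $G=H(R/\lambda+H)\ge H^2$. We compare two models through the vector
$$\Delta_{M,M'}(z)=|r(z)-r'(z)|/\lambda+G\,\|P(z,\cdot)-P'(z,\cdot)\|_1 ,$$
which satisfies the triangle inequality at each $z$. We call its two terms the reward part and the transition part.

**Theorem 1.** Let $d=\mathrm{BR}(M)$, $d'=\mathrm{BR}(M')$ and $Q=P\wedge P'$. Put $y=d(\pi^{\downarrow d},Q)\le d$ and $y'=d(\pi^{\downarrow d'},Q)\le d'$. If $\Delta_{M,M'}\le f+g$ with $f,g\ge0$, then
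$$\|d-d'\|\le4\|f\|+3\sqrt{\langle y\vee y',\,g\rangle}.$$
In particular, $\|d-d'\|\le4\|\Delta_{M,M'}\|$.

In our coverage-free results, $f$ is the performative shift. It enters linearly, which preserves contraction. The vector $g$ is the error due to corruption, and it may be large on rarely visited pairs.

## 4 Formal Setting

### Policy-dependent Markov Decision Process

An *environment* assigns to each policy $\pi$ a model $M(\pi)=(r^\pi,P^\pi)$ with $P^\pi$ stochastic. Let $d^\pi=d(\pi,P^\pi)$. We use the sensitivity condition of PMR.

**Assumption 1** (sensitivity). For all $\pi,\pi'$,
$$\|r^\pi-r^{\pi'}\|\le\tilde\epsilon_r\|d^\pi-d^{\pi'}\|,\qquad \|P^\pi-P^{\pi'}\|\le\tilde\epsilon_p\|d^\pi-d^{\pi'}\|.$$

We set $\beta_r=\tilde\epsilon_r/\lambda$, $\ \beta_p=\sqrt S\,G\,\tilde\epsilon_p$ and $\beta=\beta_r+\beta_p$.

### Performatively Stable Policy

A policy $\pi_S$ is *stable* if $d_S:=d^{\pi_S}$ equals $\mathrm{BR}(M(\pi_S))$. This fixed point of regularized retraining is the target in the proof of PMR's Theorem 5. We write $P_S=P^{\pi_S}$.

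The *error* of a vector $\hat d$ is $\|\hat d-d_S\|$. The error of a policy $\hat\pi$ is $\|d^{\hat\pi}-d_S\|$.

**Lemma 2.** Suppose Assumption 1 holds with $\beta\le1/24$. For all policies $\pi,\pi',\pi''$:

(a) The reward and transition parts of $\Delta_{M(\pi),M(\pi')}$ have norms at most $\beta_r\|d^\pi-d^{\pi'}\|$ and $\beta_p\|d^\pi-d^{\pi'}\|$, respectively.

(b) $\|d(\pi'',P^\pi)-d(\pi'',P^{\pi'})\|_1\le\beta_p\|d^\pi-d^{\pi'}\|$.

(c) $\|d^{\pi'}-d^\pi\|_j\le2\|d(\pi',P^\pi)-d^\pi\|_j$ for $j=1,2$.

(d) A stable policy exists, $d_S$ is unique, and $\|\mathrm{BR}(M(\pi))-d_S\|\le4\beta\|d^\pi-d_S\|$.

(e) $\|\mathrm{BR}(M(\pi^{\downarrow y}))-d_S\|\le16\beta H\sqrt{SA}\,\|y-d_S\|$ for all $y\ge0$.

### Data Generation Process

Deploying $\pi$ produces $m$ independent tuples $(z_i,r_i,s_i')$, where $z_i\sim d^\pi/H$, $r_i=r^\pi(z_i)$ and $s_i'\sim P^\pi(z_i,\cdot)$. Let $\nu^\pi$ be the law of one tuple. As in PMR, the learner knows $\rho$, $\gamma$ and $\lambda$.

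### Contamination Model

Let $0<\epsilon<1/2$. In each deployment, the number of altered tuples is either at most $\epsilon m$ or, given the past, stochastically dominated by $\mathrm{Bin}(m,\epsilon)$ as in Huber's model. We distinguish three adversaries.

- A *strong* adversary sees the data, chooses tuples, and replaces them arbitrarily.
- A *selective* adversary does the same but leaves every $z_i$ intact.
- An *oblivious* adversary leaves every $z_i$ intact and may alter only tuples marked by independent coins of bias $\epsilon$.

PMR keep $z_i$ intact and do not specify how the altered tuples are chosen, so we treat both readings.

## 5 Corruption-Robust Performative RL

### Robust Model Estimation

Let $\hat\nu$ be the empirical law of a corrupted dataset and $\hat d(z)=H\hat\nu(z)$. Under $\hat\nu(\cdot|z)$, let $\hat r(z)$ be the median reward and $\hat P(z,\cdot)$ the law of the next state. For an unobserved $z$, let $\hat\nu(\cdot|z)$ have reward $0$ and a uniform next state.

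Call a dataset from $\pi$ *accurate* if $\mathrm{TV}(\hat\nu,\nu^\pi)\le2\epsilon$. Put
$$\eta=2H\epsilon,\qquad m_0(\delta)=\big\lceil8\big(S^2A+\log(2/\delta)\big)/\epsilon^2\big\rceil .$$

**Lemma 3.** Against a strong adversary, a dataset of size $m\ge m_0(\delta)$ is accurate with probability at least $1-\delta$. If it is accurate, then $|\hat d(z)-d^\pi(z)|\le\eta$ for all $z$. If in addition $\hat d(z)>2\eta$, then
$$\hat r(z)=r^\pi(z),\qquad |\hat P(z,s')-P^\pi(z,s')|\le\eta/\hat d(z)\quad\text{for all }s'.$$

### Robust Repeated Retraining

Our first method keeps PMR's exploration step and replaces their saddle-point solver.

> **Algorithm 1: Plug-in Retraining**
>
> 1. Set $\tilde d_0\equiv c$.
> 2. For $n=0,\dots,N-1$: deploy $\pi^{\downarrow\tilde d_n}$, compute $(\hat r,\hat P)$, and set $\tilde d_{n+1}=\mathrm{BR}(\hat r,\hat P)+c$.
> 3. Return $\tilde d_N$.

We analyze it under the two properties on which PMR's proof rests. Both are required for all $y$ with $c\le y\le H+c$.

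**Assumption 2** (coverage). $d^{\pi^{\downarrow y}}\ge B(c)>0$.

**Assumption 3** (contraction). There is a stable $d_S$ with $\|\mathrm{BR}(M(\pi^{\downarrow y}))-d_S\|\le\frac12\|y-d_S\|$.

PMR use contraction with factor $1/4$, and Lemma 2(e) gives a sufficient condition for it. Taking $y(s,a)=c$ and $y(s,a')=H+c$ shows that $B(c)\le c$, as claimed in the introduction.

**Theorem 2.** Let Assumptions 2 and 3 hold, and let $N=\lceil\log_2(1/\epsilon)\rceil$. Each of the following holds with probability at least $1-\delta$.

(a) Against a strong adversary, if $m\ge m_0(\delta/N)$, then
$$\|\tilde d_N-d_S\|\le65\,GH\epsilon/B(c)+2c\sqrt{SA}.$$

(b) Against an oblivious adversary, if $m\ge\frac{2H}{B(c)}\,m_0\big(\frac{\delta}{2NSA}\big)$, then
$$\|\tilde d_N-d_S\|\le(33\,G\epsilon+2c)\sqrt{SA}.$$

Part (a) replaces $\sqrt\epsilon$ by $\epsilon$ and removes the terms involving $h_{\max}$ and the Hoffman constant. In part (b), choosing $c=G\epsilon$ makes the total error linear in $\epsilon$.

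### Retraining without Coverage

Adding a constant explores blindly, and $B(c)$ can be exponentially small or zero. Our second method explores only where a small change of policy can lead. It maintains a kernel $Q$ that lies below the kernel of every nearby policy. Any visit planned under $Q$ therefore still occurs after the environment reacts.

> **Algorithm 2: Retraining with Local Exploration**
>
> Set $x=S\sqrt{AG\eta}$, $\ \tau=32\tilde\epsilon_p x$ and $N=\lceil\log_2(1/\epsilon)\rceil$. Let $\pi_0$ be uniform. If $x>H/4$, return $\pi_0$. Otherwise, for $n=0,\dots,N-1$:
>
> 1. Set $w\equiv2\eta$, $\ \bar r\equiv0$, $\ Q\equiv0$ and $\pi'=\pi_n$.
> 2. Deploy $\pi'$. For each $z$ with $\hat d(z)>w(z)$, set
> $$w(z)=\hat d(z),\qquad\bar r(z)=\hat r(z),\qquad Q(z,\cdot)=\big(\hat P(z,\cdot)-\eta/\hat d(z)-\tau\big)_+ .$$
> 3. Look for $z$ and $y\in\mathcal C(Q)$ with $\|y-d(\pi_n,Q)\|_1\le x$ and $y(z)>3w(z)$. If they exist, set $\pi'=\pi^{\downarrow y}$ and go to step 2.
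> 4. Set $\pi_{n+1}=\pi^{\downarrow\mathrm{BR}(\bar r,Q)}$.
>
> Return $\pi_N$.

Step 3 consists of $SA$ linear programs, and step 4 is a convex quadratic program.

**Theorem 3.** Let Assumption 1 hold with $\beta\le1/24$ and $SH^2\tilde\epsilon_p\le1/24$. Let $T=SAN^2$ and $m\ge m_0(\delta/T)$. Against a strong adversary, with probability at least $1-\delta$, Algorithm 2 makes at most $T$ deployments and
$$\|d^{\pi_N}-d_S\|=O\big(S^2A\sqrt{GH\epsilon}\big).$$

This is a last-iterate guarantee for the occupancy measure that the returned policy actually induces.

### Minimax Analysis

Call an environment *$\xi$-coverable* if some $d_{\rm cov}\in\mathcal C(P_S)$ satisfies $d_{\rm cov}\ge\xi H$. Every environment is $0$-coverable.

**Theorem 4.** Let Assumption 1 hold with $\beta\le1/24$. There is a learner that knows $R,\epsilon,\tilde\epsilon_r,\tilde\epsilon_p$, uses finitely many samples, and has the following guarantee against a strong adversary. In every $\xi$-coverable environment, with probability at least $1-\delta$, it returns a policy with error
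$$O\left(\min\left\{\sqrt{GH\epsilon},\ \ \frac{G\epsilon}{\xi}+\sqrt{\frac{\beta_pGH\epsilon}{\xi}}\right\}\right).$$
For $\xi=0$, only the first expression applies.

This learner makes exponentially many deployments in $SA$, so the result is information-theoretic. If only the rewards are performative and $\xi>0$, its error is linear in $\epsilon$. The next theorem shows that performative transitions rule this out.

**Theorem 5.** Let $\gamma\ge1/2$, $\lambda>0$, $R\ge0$ and $0\le\xi\le2^{-12}$. In each case below there are two $\xi$-coverable environments with $S=5$, $A=2$ and $\tilde\epsilon_r=0$ that satisfy Assumption 1 with the stated $\beta_p$. Each has a unique $d_S$. Every learner incurs at least the stated error with probability at least $1/2$ in one of them. This holds for any number of deployments and samples, even if the learner is told $d^\pi$ for all $\pi$.

(a) If $0<\beta_p\le\frac1{24}$ and $\epsilon\le\frac HG\beta_p\max\{\beta_p,\xi\}$, a selective adversary forces error
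$$2^{-13}\sqrt{GH\epsilon\,\min\{1,\beta_p/\xi\}}.$$

(b) If $0<\beta_p\le\frac1{24}$ and $\epsilon\le\frac HG\beta_p$, an oblivious adversary forces error $2^{-13}G\epsilon$.

(c) If $\beta_p=100$, an oblivious adversary forces error $H/400$ for every $\epsilon>0$.

**Corollary 1.** Let $\beta\le1/24$, and let the parameters be as in Theorem 5(a). Over all finite $\xi$-coverable environments with these parameters, the minimax error at confidence $3/4$ is
$$\Theta\left(\frac{1}{1-\gamma}\sqrt{\epsilon\Big(\frac R\lambda+\frac1{1-\gamma}\Big)\min\Big\{1,\frac{\beta_p}{\xi}\Big\}}\right)$$
against both selective and strong adversaries.

*Proof.* Theorem 5(a) is the lower bound. If $\xi\le\beta_p$, use the first bound of Theorem 4. Otherwise the condition on $\epsilon$ reads $G\epsilon/\xi\le\beta_pH$, so the square root dominates the second bound. ∎

The environments of part (b) have $\rho$ of full support, so they satisfy Assumption 2. For small $\beta_p$ they satisfy Assumption 3 by Lemma 2(e). The linear rate in Theorem 2(b) is therefore optimal, up to the factor $\sqrt{SA}$.

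**Remark.** Part (c) holds for every $\lambda$, with $\tilde\epsilon_r=0$ and $\tilde\epsilon_p\le45(1-\gamma)^2$. Its proof also gives an environment with a continuum of stable points. Thus a lower bound on $\lambda$ alone, such as the one PMR take from Mandal et al. (2023), cannot guarantee contraction. It must be paired with a bound on the transition sensitivity, as in Mandal and Radanovic (2025). Our requirement that $\beta_p$ be at most a constant is of the best possible order.

## 6 Conclusion

We answered the tightness question of PMR. Their corruption term can be made linear in $\epsilon$. The optimal total error has order $\epsilon$ against oblivious corruption and order $\sqrt\epsilon$ against selective or strong corruption, and the latter order is attainable without coverage.

A computational gap remains. Algorithm 2 loses a factor $S^2A$, needs an additional bound on $\tilde\epsilon_p$, and its guarantee does not improve with coverage. How closely an efficient learner can match Corollary 1 is open.

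## References

- Chen, M.; Gao, C.; Ren, Z. 2018. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*.
- Dafermos, S. 1988. Sensitivity analysis in variational inequalities. *Mathematics of Operations Research*.
- Donoho, D.; Liu, R. 1988. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*.
- Farina, G.; Perdomo, J. 2026. The stability of online algorithms in performative prediction. arXiv:2602.24207.
- Hazan, E.; Kakade, S.; Singh, K.; Van Soest, A. 2019. Provably efficient maximum entropy exploration. *ICML*.
- Jaksch, T.; Ortner, R.; Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Jin, C.; Krishnamurthy, A.; Simchowitz, M.; Yu, T. 2020. Reward-free exploration for reinforcement learning. *ICML*.
- Kearns, M.; Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
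- Mandal, D. 2026. Local and global stability in performative reinforcement learning. arXiv:2609.06467.
- Mandal, D.; Radanovic, G. 2025. Performative reinforcement learning with linear Markov decision process. arXiv:2411.05234.
- Mandal, D.; Triantafyllou, S.; Radanovic, G. 2023. Performative reinforcement learning. *ICML*.
- Perdomo, J.; Zrnic, T.; Mendler-Dünner, C.; Hardt, M. 2020. Performative prediction. *ICML*.
- Pollatos, V.; Mandal, D.; Radanovic, G. 2025. On corruption-robustness in performative reinforcement learning. *AAAI*; arXiv:2505.05609.
- Rank, B.; Triantafyllou, S.; Mandal, D.; Radanovic, G. 2024. Performative reinforcement learning in gradually shifting environments. arXiv:2402.09838.
- Ye, C.; Yang, R.; Gu, Q.; Zhang, T. 2023. Corruption-robust offline reinforcement learning with general function approximation. arXiv:2310.14550.
- Zhang, X.; Chen, Y.; Zhu, X.; Sun, W. 2021. Robust policy gradient against strong data corruption. *ICML*.
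- Zhang, X.; Chen, Y.; Zhu, X.; Sun, W. 2022. Corruption-robust offline reinforcement learning. *AISTATS*.

## Appendix

### List of Appendices

- **A. Proofs of Lemma 1 and Theorem 1**, on perturbations of best responses.
- **B. Proofs of Lemmas 2 and 3**, on sensitivity and estimation.
- **C. Proof of Theorem 2**, on plug-in retraining.
- **D. Proof of Theorem 3**, on local exploration.
- **E. Proof of Theorem 4**, the minimax upper bound.
- **F. Proof of Theorem 5**, the lower bounds.

### A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\Pi$ map a state vector $v$ to $(v(s)\pi(a|s))_{s,a}$, and define $\Pi'$ from $\pi'$ in the same way. Then $d=\Pi(\rho+\gamma P^\top d)$, and likewise for $d'=d(\pi',P')$. Subtracting gives
$$d'-d=\gamma\Pi'P'^\top(d'-d)+\gamma\Pi'(P'-P)^\top d+(\Pi'-\Pi)E^\top d .$$
Neither $\Pi'$ nor $P'^\top$ increases the $\ell_1$ norm. Take $\ell_1$ norms and rearrange. ∎

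**An optimality condition.** Given $d\in\mathcal C(P)$, let $h$ be the optimal value function for the reward $r-\lambda d$ under $P$. Define the advantage
$$\alpha=r-\lambda d+\gamma Ph-Eh .$$
Then $\max_a\alpha(s,a)=0$ for each $s$, and $\|h\|_\infty\le H(R+\lambda H)=\lambda G$.

For $y\in\mathcal C(P)$ we have $\langle r-\lambda d,y\rangle=\langle\rho,h\rangle+\langle\alpha,y\rangle$, and a greedy policy attains $\langle\alpha,y\rangle=0$. Since $r-\lambda d$ is the gradient of the concave objective at $d$,
$$d=\mathrm{BR}(M)\iff\alpha\text{ vanishes on the support of }d. \tag{1}$$

**Proof of Theorem 1.** Let $(h,\alpha)$ and $(h',\alpha')$ correspond to $(M,d)$ and $(M',d')$. Write $\Delta=\Delta_{M,M'}$ and
$$Y=\|y-y'\|,\qquad V=\|d-y\|_1+\|d'-y'\|_1,\qquad\Lambda=\langle y\vee y',g\rangle .$$

Since $y\le d$ and $y'\le d'$, condition (1) gives $\langle\alpha,y\rangle=\langle\alpha',y'\rangle=0$. As $\alpha,\alpha'\le0$, it follows that $\langle\alpha-\alpha',y-y'\rangle\ge0$. Moreover,
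$$\alpha-\alpha'=r-r'-\lambda(d-d')+\gamma(P-Q)h-\gamma(P'-Q)h'-(E-\gamma Q)(h-h').$$
The last term is orthogonal to $y-y'$, because $y,y'\in\mathcal C(Q)$.

The matrices $P-Q$ and $P'-Q$ are nonnegative, and their row sums at $z$ add up to $e(z)=\|P(z,\cdot)-P'(z,\cdot)\|_1$. Using $\|h\|_\infty,\|h'\|_\infty\le\lambda G$ and dividing by $\lambda$, we get
$$\langle d-d',y-y'\rangle\le\langle|y-y'|,\Delta\rangle\le Y\|f\|+\Lambda .$$
The left side is at least $Y^2-YV$. Hence $Y\le V+\|f\|+\sqrt\Lambda$.

Next, apply Lemma 1 twice with base kernel $Q$. Since $e\le\Delta/H^2$ and $\|y\vee y'\|\le\sqrt2H$,
$$V\le H\langle y\vee y',e\rangle\le\sqrt2\|f\|+\Lambda/H .$$
Therefore
$$\|d-d'\|\le Y+V\le4\|f\|+\sqrt\Lambda+2\Lambda/H .$$
If $\Lambda\le H^2$, this proves the claim. Otherwise $\|d-d'\|\le\sqrt2H\le3\sqrt\Lambda$. ∎

### B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Part (a) follows from $\|v\|_1\le\sqrt S\|v\|$ for $v\in\mathbb R^S$. Part (b) follows from Lemma 1, part (a) and $H^2\le G$. For (c), apply (b) with $\pi''=\pi'$ to get
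$$\|d^{\pi'}-d^\pi\|_j\le\|d(\pi',P^\pi)-d^\pi\|_j+\beta_p\|d^{\pi'}-d^\pi\|_j ,$$
and rearrange.

For (d), part (c) and Lemma 1 show that $d^\pi$ is continuous in $\pi$. Hence so are $M(\pi)$ and the advantage $\alpha^\pi$ associated with $(M(\pi),d^\pi)$. Map $\pi$ to the set of policies supported on $\{z:\alpha^\pi(z)=0\}$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is stable by (1). The inequality follows from Theorem 1 and (a). It implies uniqueness because $4\beta<1$.

For (e), note that
$$d_S(s)\,\|\pi^{\downarrow y}(\cdot|s)-\pi_S(\cdot|s)\|_1\le|d_S(s)-y(s)|+\|y(s,\cdot)-d_S(s,\cdot)\|_1 .$$
Lemma 1 then gives $\|d(\pi^{\downarrow y},P_S)-d_S\|_1\le2H\sqrt{SA}\,\|y-d_S\|$. Apply (c) and (d). ∎

**Proof of Lemma 3.** The law $\nu^\pi$ has at most $S^2A$ atoms. The expected total variation distance from the clean empirical law to $\nu^\pi$ is therefore at most $\frac12\sqrt{S^2A/m}\le\epsilon/4$. By McDiarmid's inequality, this distance exceeds $\epsilon/2$ with probability at most $\delta/2$. By Hoeffding's inequality, the altered fraction exceeds $5\epsilon/4$ with probability at most $\delta/2$. This proves accuracy.

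Now suppose the dataset is accurate. The bound on $\hat d$ is immediate. Tuples at $z$ with a reward other than $r^\pi(z)$ have $\hat\nu$-mass at most $\eta/H$. They form a strict minority when $\hat d(z)>2\eta$, so the median is exact.

Finally, consider the function $\mathbf 1[z_i=z]\,(\mathbf 1[s_i'=s']-P^\pi(z,s'))$. It has mean zero under $\nu^\pi$ and takes values in an interval of length one. Its mean under $\hat\nu$ is thus at most $2\epsilon$ in absolute value. That mean equals $\hat d(z)(\hat P(z,s')-P^\pi(z,s'))/H$. ∎

We will also use the following fact. Let $\nu,\nu'$ be laws on tuples, let $\mu$ be the $z$-marginal of $\nu$, and let $\psi(z)=\mathrm{TV}(\nu(\cdot|z),\nu'(\cdot|z))$. Then
$$\langle\mu,\psi\rangle\le2\,\mathrm{TV}(\nu,\nu'). \tag{2}$$
Indeed, the left side is the distance from $\nu$ to the law with marginal $\mu$ and the conditionals of $\nu'$. That law is within $\mathrm{TV}(\nu,\nu')$ of $\nu'$.

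### C. Proof of Theorem 2

Consider a round that deploys $\pi$, and let $\psi(z)=\mathrm{TV}(\nu^\pi(\cdot|z),\hat\nu(\cdot|z))$. We claim that
$$\|\mathrm{BR}(\hat r,\hat P)-\mathrm{BR}(M(\pi))\|\le8G\|\psi\|. \tag{3}$$
If $\psi<1/2$ everywhere, then $\hat r=r^\pi$ and the two models satisfy $\Delta\le2G\psi$, so Theorem 1 applies. Otherwise the right side is at least $4G\ge\sqrt2H$.

Suppose $\|\psi\|\le\bar\psi$ in every round. By (3) and Assumption 3,
$$\|\tilde d_{n+1}-d_S\|\le\tfrac12\|\tilde d_n-d_S\|+8G\bar\psi+c\sqrt{SA}.$$
Since $\|\tilde d_0-d_S\|\le H+c\sqrt{SA}$, we obtain
$$\|\tilde d_N-d_S\|\le H\epsilon+16G\bar\psi+2c\sqrt{SA}. \tag{4}$$

(a) With probability at least $1-\delta$, all datasets are accurate. Then (2) and Assumption 2 give $\|\psi\|\le\|\psi\|_1\le4H\epsilon/B(c)$. Substitute this in (4) and use $B(c)\le H\le G$.

(b) Let $\delta'=\delta/(2NSA)$, and fix a round and a pair $z$. By a Chernoff bound, $z$ receives fewer than $m_0(\delta')$ samples with probability at most $\exp(-m_0(\delta')/4)\le\delta'$.

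Given all the $z_i$, the clean samples at $z$ are i.i.d. and are marked independently. If there are at least $m_0(\delta')$ of them, the first paragraph of the proof of Lemma 3 gives $\psi(z)\le2\epsilon$, except with probability $\delta'$. After a union bound we may take $\bar\psi=2\epsilon\sqrt{SA}$ in (4). ∎

### D. Proof of Theorem 3

If $x>H/4$, the claim is trivial because every policy has error at most $\sqrt2H$. Assume $x\le H/4$, which implies $\epsilon\le1/32$. With probability at least $1-\delta$, the first $T$ datasets are accurate, and we work on this event.

Fix a round. Write $\pi=\pi_n$, and call a policy $\pi'$ *near* if $\|d^{\pi'}-d^\pi\|\le16x$.

**Step 1: every deployed policy is near.** The first one is $\pi$ itself. Suppose the claim holds so far, and consider the variables after step 2 of the algorithm.

The kernel of a near policy is entrywise within $\tau/2$ of $P^\pi$. By Lemma 3,
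$$Q\le P^{\pi'}\ \text{ for every near }\pi',\qquad e(z):=\|P^\pi(z,\cdot)-Q(z,\cdot)\|_1\le\frac{2S\eta}{w(z)}+\frac32S\tau. \tag{5}$$
The second bound also holds for rows never updated, where $e(z)=1$ and $w(z)=2\eta$.

The first deployment ensures $d^\pi\le w+\eta\le2w$. Put $y_0=d(\pi,Q)$. Lemma 1 and (5) give
$$\|d^\pi-y_0\|_1\le4HS^2A\eta+\tfrac32SH^2\tau=\frac{4Hx^2}{G}+48SH^2\tilde\epsilon_p\,x\le3x. \tag{6}$$

Suppose step 3 finds $(z,y)$, and let $\pi'=\pi^{\downarrow y}$. By monotonicity, $d(\pi',P^\pi)\ge y$. Both $d(\pi',P^\pi)$ and $d^\pi$ have mass $H$, so
$$\|d(\pi',P^\pi)-d^\pi\|_1=2\|(d^\pi-d(\pi',P^\pi))_+\|_1\le2\|d^\pi-y\|_1\le8x .$$
By Lemma 2(c), $\pi'$ is near.

**Step 2: the round ends.** Since $\pi'$ is near, (5) gives $d^{\pi'}\ge y$. The next dataset therefore has $\hat d(z)>3w(z)-\eta\ge2w(z)$, so $w(z)$ at least doubles. Each weight lies in $[2\eta,H]$. Hence the round makes at most $1+SA\log_2(1/(4\epsilon))\le SAN$ deployments.

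At the end of the round, every $y\in\mathcal C(Q)$ satisfies
$$y\le3w\,\big(1+\|y-y_0\|_1/x\big). \tag{7}$$
To see this, take $\theta=(1+\|y-y_0\|_1/x)^{-1}$. The point $(1-\theta)y_0+\theta y$ lies in $\mathcal C(Q)$ within $\ell_1$ distance $x$ of $y_0$. It is thus at most $3w$, and it is at least $\theta y$.

**Step 3: the best response is accurate.** On updated rows, $|\bar r-r^\pi|\le16\tilde\epsilon_r x$. On the other rows, $|\bar r-r^\pi|/\lambda\le G=2G\eta/w$. Together with (5), this gives $\Delta_{M(\pi),(\bar r,Q)}\le f+g$, where
$$f\equiv16\beta_r x+48\sqrt S\beta_p x\le2\sqrt S\,x,\qquad g=4GS\eta/w .$$
Thus $\|f\|\le2S\sqrt A\,x$ and $\langle w,g\rangle=4x^2$.

Let $d^*=\mathrm{BR}(M(\pi))$, $\ y=d(\pi^{\downarrow d^*},Q)$ and $y'=\mathrm{BR}(\bar r,Q)$. Define
$$\Lambda=\langle y\vee y',g\rangle,\qquad K=4\|f\|+3\sqrt\Lambda .$$
Since $P^\pi\wedge Q=Q$, Theorem 1 gives $\|y'-d^*\|\le K$. By monotonicity, Lemma 1 and $e\le(f+g)/H^2$,
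$$\max\big\{\|d^*-y\|_1,\ \|d(\pi_{n+1},P^\pi)-y'\|_1\big\}\le\min\{H,\ \|f\|+\Lambda/H\}\le K. \tag{8}$$

Let $X_n=\|d^{\pi_n}-d_S\|$. Lemma 2(d) gives $\|d^*-d^\pi\|\le2X_n$. By (6), both $y$ and $y'$ are therefore within $\ell_1$ distance $\sqrt{SA}(K+2X_n)+3x$ of $y_0$. Then (7) yields
$$\Lambda\le48x^2+12\sqrt{SA}\,x\,(K+2X_n).$$
By the AM–GM inequality, $K\le\frac1{100}(K+2X_n)+O(S\sqrt A\,x)$. Hence
$$K\le\tfrac2{99}X_n+O(S\sqrt A\,x).$$

**Step 4: contraction.** Consider the chain
$$d(\pi_{n+1},P_S),\quad d(\pi_{n+1},P^\pi),\quad y',\quad d^*,\quad d_S .$$
Its consecutive distances are at most $\beta_pX_n$, $K$, $K$ and $4\beta X_n$, by Lemma 2(b), (8), Theorem 1 and Lemma 2(d). Lemma 2(c) now gives
$$X_{n+1}\le10\beta X_n+4K\le\Big(\tfrac{10}{24}+\tfrac8{99}\Big)X_n+O(S\sqrt A\,x)\le\tfrac12X_n+O(S\sqrt A\,x).$$
Since $X_0\le\sqrt2H$, we conclude that $X_N\le\sqrt2H\epsilon+O(S\sqrt A\,x)=O(S^2A\sqrt{GH\epsilon})$. ∎

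### E. Proof of Theorem 4

**The learner.** Take a finite set $\mathcal N$ of policies such that each $\pi$ has some $\pi_0\in\mathcal N$ with $\max_s\|\pi(\cdot|s)-\pi_0(\cdot|s)\|_1\le\epsilon/H$. Deploy each member of $\mathcal N$ with $m_0(\delta/|\mathcal N|)$ samples. Choose any environment $\check M$ that satisfies Assumption 1 and for which all datasets are accurate. Return a stable policy $\hat\pi$ of $\check M$.

With probability at least $1-\delta$, the true environment is a valid choice. We work on this event, and mark quantities of $\check M$ with a check.

**The two environments are close at every policy.** Write $\Delta^\pi=\Delta_{M(\pi),\check M(\pi)}$. We claim that for all $\pi$:

(i) $\|d^\pi-\check d^\pi\|_1\le6\eta$.

(ii) $\langle d^\pi,\Delta^\pi\rangle\le16G\eta$ and $\langle\check d^\pi,\Delta^\pi\rangle\le16G\eta$.

(iii) If $\min_z d^\pi(z)>5\eta$, then $\|r^\pi-\check r^\pi\|\le2\tilde\epsilon_r\eta$.

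Let $\pi_0\in\mathcal N$ approximate $\pi$. Lemmas 1 and 2(c) give $\|d^\pi-d^{\pi_0}\|_1\le\eta$, and the same bound holds in $\check M$. Also $\mathrm{TV}(\nu^{\pi_0},\check\nu^{\pi_0})\le4\epsilon$, so $\|d^{\pi_0}-\check d^{\pi_0}\|_1\le4\eta$. This proves (i).

Let $\psi(z)$ be the total variation distance between the laws of $(r,s')$ at $z$ in $M(\pi_0)$ and $\check M(\pi_0)$. By (2), $\langle d^{\pi_0},\psi\rangle\le4\eta$, so $\langle d^\pi,\psi\rangle\le5\eta$. Wherever the two rewards differ we have $\psi(z)=1$. Hence $\Delta^{\pi_0}\le3G\psi$, and Lemma 2(a) gives
$$\langle d^\pi,\Delta^\pi\rangle\le15G\eta+2\beta H\eta\le16G\eta .$$
The other half of (ii) is symmetric.

Under the hypothesis of (iii), $\psi<1$ everywhere. Thus $r^{\pi_0}=\check r^{\pi_0}$, and (iii) follows from Assumption 1.

**The first bound.** Put $d=d_S$, $\ d'=\check d^{\hat\pi}$ and $X=\|d-d'\|+6\eta$. By (i), $X$ bounds both the error $\|d^{\hat\pi}-d^{\pi_S}\|$ and $\|\check d^{\hat\pi}-\check d^{\pi_S}\|$.

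We compare $M(\pi_S)$ with $\check M(\hat\pi)$ one pair at a time.

- If $d(z)\ge d'(z)$, pass through $\check M(\pi_S)$ and set $g(z)=\Delta^{\pi_S}(z)$.
- Otherwise, pass through $M(\hat\pi)$ and set $g(z)=\Delta^{\hat\pi}(z)$.

By Lemma 2(a), $\Delta_{M(\pi_S),\check M(\hat\pi)}\le f+g$ with $\|f\|\le\sqrt2\beta X$. By (ii), $\langle d\vee d',g\rangle\le32G\eta$. Theorem 1 gives
$$X\le4\sqrt2\beta X+17\sqrt{G\eta}+6\eta .$$
As $\beta\le1/24$ and $\eta\le G$, we get $X\le44\sqrt{GH\epsilon}$.

**The second bound.** If $\beta_p>\xi/6$, it follows from the first bound. If $\epsilon>\xi/24$, it is trivial. Assume neither holds.

For $\theta\in[\epsilon,1]$, let $y_\theta=(1-\theta)d+\theta d_{\rm cov}\in\mathcal C(P_S)$ and $\pi_\theta=\pi^{\downarrow y_\theta}$. Lemma 2(c) and (i) give
$$\|d^{\pi_\theta}-d^{\pi_S}\|\le3\theta H,\qquad\|\check d^{\pi_\theta}-\check d^{\pi_S}\|\le3\theta H+12\eta\le27\theta H. \tag{9}$$
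By Lemma 2(b), $\|d^{\pi_\theta}-y_\theta\|_1\le3\beta_p\theta H$. Hence $d^{\pi_\theta}\ge\theta\xi H/2$.

*Transitions.* By (ii), $\|\Delta^{\pi_\theta}\|\le64G\epsilon/(\theta\xi)$. By (9) and Lemma 2(a), the transition part of $\Delta^{\pi_S}$ has norm at most
$$30\beta_p\theta H+\frac{64G\epsilon}{\theta\xi}.$$
The choice $\theta=\min\{1,\sqrt{G\epsilon/(\beta_p\xi H)}\}\ge\epsilon$ makes this $O\big(G\epsilon/\xi+\sqrt{\beta_pGH\epsilon/\xi}\big)$.

*Rewards.* Choose instead $\theta=24\epsilon/\xi$, so that $d^{\pi_\theta}\ge6\eta$. By (iii) and (9), the reward part of $\Delta^{\pi_S}$ has norm at most $\beta_r(2\eta+30\theta H)=O(H\epsilon/\xi)$.

Finally, Theorem 1 and Lemma 2(a) give $X\le4\|\Delta^{\pi_S}\|+4\beta X+6\eta$. Rearranging proves the second bound. ∎

### F. Proof of Theorem 5

All three parts use one family of environments.

**Construction.** Let $p=1-\gamma$, $\ \zeta=2^{11}\xi\le1/2$ and $0<q\le1/128$. The states are $u,v,o,\top,\bot$, and the actions are $\pm1$. Set
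$$\rho(u)=q,\qquad\rho(v)=\rho(o)=\rho(\top)=1/64,$$
and put the remaining mass, which is at least $15/16$, on $\bot$. The reward is $0$ at $\bot$ and $R$ elsewhere. The states $\top$ and $\bot$ are absorbing. The other transition probabilities are:

| Pair | Stay | To $u$ | To $\top$ | To $\bot$ |
|---|---|---|---|---|
| $(v,+1)$ | $1$ | $0$ | $0$ | $0$ |
| $(v,-1)$ | $\gamma$ | $p\zeta$ | $0$ | $p(1-\zeta)$ |
| $(u,a)$ | $\gamma$ | n/a | $p/2+at$ | $p/2-at$ |
| $(o,a)$ | $\gamma$ | $0$ | $p/2-t\chi/D_o$ | $p/2+t\chi/D_o$ |

Here $t=t^\pi$ is a function chosen below, with $|t|\le\bar t\le p/2$, and
$$\chi=d^\pi(u,+1)-d^\pi(u,-1),\qquad D_o=d^\pi(o)=\frac1{64(1-\gamma^2)}\ge\frac H{128}.$$

The occupancies at $u,v,o$ do not depend on $t$, so the definition is not circular. With $k=p\,d^\pi(v,-1)\le1/64$, we have
$$d^\pi(u)=\frac{q+\gamma\zeta k}{1-\gamma^2}\le D_o .$$
Thus $|\chi|\le D_o$, and all entries are valid probabilities.

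State $u$ sends an extra flow $t\chi$ to $\top$, and state $o$ cancels it exactly. Consequently *the whole vector $d^\pi$ is independent of the function $t$.* Revealing it tells the learner nothing about $t$.

**Coverage.** Consider the uniform policy under any kernel in the family. Each state other than $u$ has occupancy at least $H/128$. Hence $k\ge1/256$, and each action at $u$ has occupancy at least $\gamma\zeta kH/4\ge\xi H$. The environment is $\xi$-coverable.

**Sensitivity.** Four entries vary at $u$ and four at $o$. For policies $\pi,\pi'$ with values $(t,\chi)$ and $(t',\chi')$,
$$\sqrt5\,\|P^\pi-P^{\pi'}\|\le2\sqrt5\Big(|t-t'|+\frac{|t\chi-t'\chi'|}{D_o}\Big)\le9|t-t'|+\frac{810\,\bar t}{H}\|d^\pi-d^{\pi'}\|.$$
Since $9/16+810/2048<1$, Assumption 1 holds with parameter $\beta_p$ whenever
$$t\text{ is }\frac{\beta_p}{16G}\text{-Lipschitz in }d^\pi\qquad\text{and}\qquad\bar t\le2^{-11}\beta_pH/G. \tag{10}$$

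**Stable policies.** We check (1) state by state for $d=d^\pi$ in $M(\pi)$.

At $o,\top,\bot$ the two actions are identical, so (1) holds there exactly when $\pi$ is uniform. Assume this. Since $d(\bot)\ge15H/16$ and $d(\top)\le H/16$,
$$h(\bot)=-\tfrac12\lambda H d(\bot)\le-\tfrac{15}{32}\lambda H^2,$$
$$h(\top)-h(\bot)=HR+\tfrac12\lambda H\big(d(\bot)-d(\top)\big)\ge\tfrac7{16}\lambda G .$$

Let $\tilde h=h-HR\le0$. Staying at $v$ forever shows that $\tilde h(v)\ge-\lambda H^2/64$. Therefore
$$\alpha(v,-1)\le-(1-\gamma^2)\tilde h(v)+\gamma p(1-\zeta)\tilde h(\bot)\le p\lambda H^2\Big(\tfrac1{32}-\tfrac{15}{128}\Big)<0 .$$
So (1) holds at $v$ exactly when $k=0$. In that case
$$D:=d(u)=\frac q{1-\gamma^2}\in\Big[\frac{qH}2,\,qH\Big],\qquad J:=\frac{2\gamma}\lambda\big(h(\top)-h(\bot)\big)\ge\frac7{16}G,$$
and neither number depends on $t$ or $\chi$.

Finally, $\alpha(u,+1)-\alpha(u,-1)=\lambda(Jt-\chi)$. Thus $\pi$ is stable if and only if it is uniform at $o,\top,\bot$, has $k=0$, and satisfies
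$$\chi=\operatorname{clip}_{[-D,D]}(Jt^\pi). \tag{11}$$

In each part we build two environments, indexed by $\sigma=\pm1$, whose stable points have $\chi=\sigma\chi_*$. These points are at distance $\sqrt2\chi_*$. The adversary will make the observations identically distributed in both environments under every policy. Any learner then has error at least $\chi_*/\sqrt2$ with probability at least $1/2$ in one of them. This also covers a learner that returns a policy, since $d^{\hat\pi}$ is the same in both.

**Part (a).** Set
$$\bar t=2^{-11}\sqrt{\frac{H\epsilon}G\min\Big\{1,\frac{\beta_p}\xi\Big\}},\qquad q=\frac{G\bar t}H,\qquad t^\pi=\sigma\Big(\bar t-\frac{\beta_p}{16G}\,d^\pi(v,-1)\Big)_+ .$$
Sending more mass to $u$ through $v$ thus erases the signal that the learner is trying to measure.

The condition on $\epsilon$ gives (10), which in turn gives $q\le1/128$ and $\bar t\le p/2$. By (11), $\chi_*=\min\{D,J\bar t\}\ge7G\bar t/16$. Hence $\chi_*/\sqrt2\ge G\bar t/4$, which is the claimed error.

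Given $z_i$, the adversary uses a maximal coupling to turn $s_i'$ into a sample from the environment with $t\equiv0$. If $t^\pi=0$, nothing is altered. Otherwise $k\le16G\bar t/(\beta_pH)$, and each tuple is altered independently with probability
$$p\big(d^\pi(u)|t|+|t\chi|\big)\le2(q+\zeta k)\bar t\le\frac{G\bar t^2}H\Big(2+2^{16}\frac\xi{\beta_p}\Big)\le\frac\epsilon{32}.$$
This is a selective adversary, and the law of the observations does not depend on $\sigma$.

If a hard budget of $\epsilon m$ alterations is imposed, the coupling exceeds it with probability at most $\exp(-2\epsilon m)$ per deployment. For $T$ deployments, the bound then holds with probability at least $1/2-T\exp(-2\epsilon m)$.

**Part (b).** Take $\bar t=2^{-11}\epsilon$, $\ q=G\bar t/H$ and $t\equiv\sigma\bar t$. Again (10) holds and $\chi_*/\sqrt2\ge G\bar t/4$.

Corresponding rows $P_+,P_-$ of the two kernels are within $2\bar t\le\epsilon$ in total variation. So $(1-\epsilon)(P_+\vee P_-)$ has mass at most one, and it is dominated by some probability vector $L$. On marked samples, the adversary draws the next state from $(L-(1-\epsilon)P_\sigma)/\epsilon$. The observed row is $L$ for both values of $\sigma$.

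**Part (c).** Take
$$q=\frac1{128},\qquad t^\pi=\frac\chi J+\sigma t_0,\qquad t_0=\min\Big\{\frac\epsilon2,\frac H{64G}\Big\}.$$
Then $|t|\le H/(28G)\le p/2$, and $t$ has Lipschitz constant $\sqrt2/J\le4/G$. So (10) holds with $\beta_p=100$.

Equation (11) becomes $\chi=\operatorname{clip}_{[-D,D]}(\chi+\sigma Jt_0)$, whose only solution is $\chi=\sigma D$. Hence $\chi_*/\sqrt2\ge H/(256\sqrt2)\ge H/400$. Corresponding rows differ by at most $2t_0\le\epsilon$ in total variation, so the adversary of part (b) applies.

With $t_0=0$, every $\chi\in[-D,D]$ solves (11). This is the continuum of stable points mentioned in the Remark. ∎
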